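# ON THE POWER OF MULTIPLICATION IN DISCRETE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

### An exponential gap for a linear search problem

## I. INTRODUCTION

Following Morávek [1], we consider problems of this form: to maximize

$$(1)\qquad f(x,\alpha)$$

over the elements $x$ of a finite set $\mathbf X$, subject to

$$(2)\qquad g_i(x,\alpha)\le 0\qquad(1\le i\le m).$$

The input is the parameter vector $\alpha\in R^n$. For fixed $x$, the functions $f$ and $g_i$ are linear forms in $\alpha$ with integer coefficients. An algorithm must name one optimum solution, or report that no feasible solution exists.

Morávek introduced the linear separating algorithms (LS-algorithms, now called linear decision trees), which add, subtract and compare. In support of this choice he quoted Balas's view that multiplication and division are unnatural in discrete programming. He left the study of algorithms that use them as an open problem [1, Section IV]. Nothing in (1), (2) involves a product of two parameters, so one may expect such products to be of little use. We show that they can shorten the computation exponentially.

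*Example.* Let thresholds $0<\theta_1<\dots<\theta_K$ be fixed. The parameters are positive numbers $u_j,v_j$, indexed modulo $t$. Call a step $e$ *blocked* if some threshold $\theta$ satisfies

$$u_e>\theta u_{e-1},\qquad \theta v_e>v_{e-1}.$$

The task is to find a step that is not blocked. Along a blocked step the product $u_jv_j$ increases, and it cannot increase all the way round the cycle. Bisection on these products therefore solves the task with $O(\log t)$ operations. We shall see that, for infinitely many $t$ and suitable thresholds with $O(\log t)$ binary digits, linear tests require $\Omega(t\log t)$ comparisons.

All our algorithms are trees, as in [1]. They are non-uniform, work with exact real numbers at unit cost, and need not read every parameter. The main results are the following.

1) For infinitely many $n$, there is a problem (1), (2) that can be solved with $O(\log n)$ arithmetic operations and comparisons, while every LS-algorithm needs $\Omega(n\log n)$ comparisons. The problem has $f=0$, $m=2$ and coefficients bounded by a polynomial in $n$. The lower bound holds even with randomization and error probability $1/3$. More generally, we obtain $O(\tau)$ against $\Omega(n\tau)$ for every integer $\tau\ge4\log n$, with coefficients of $O(\tau)$ digits (Theorem 3).

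2) Each further degree helps exponentially again. For each fixed $D$ and infinitely many $n$, some problem (1), (2) is solved by $O(\log n)$ operations and tests of degree $D+1$, but needs $\Omega(n\log n)$ tests of degree $D$. Here the coefficients are exponentially long (Theorem 4).

3) These gaps depend on the freedom to choose among several correct answers. If the answer is a function of $\alpha\in R^n$, such as the set of all optimum solutions, then $T$ arithmetic operations can be replaced by $T^{O(1)}$ linear tests, independently of $n$ (Theorem 2).

For randomized algorithms and bounded $m$, the factor $n$ in 1) is the largest possible, apart from a factor $\log^2n$. This follows directly from the point location theorem of Hopkins, Kane, Lovett and Mahajan [2] (Theorem 1).

Earlier work mostly shows that lower bounds for linear tests survive the admission of products. Rabin [3] proved this for finding a maximum. Steele and Yao [4] and Ben-Or [5] did so for bounds obtained by counting components, including the quadratic bound for the knapsack problem. Grigoriev, Karpinski and Vorobjov [6] did so for convex polyhedra with sufficiently many faces.

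The savings known to me are small or of another kind. As I recall it, Snir [7] showed that nonlinear tests can give some saving on a linear problem. Randomization together with multiplication saves a logarithmic factor in testing equality of multisets [8]. The single test $\sum\alpha_j^2=0$ replaces $n$ comparisons, but takes $n$ multiplications. I know of no earlier superpolynomial gap for a linear problem on $R^n$ when every operation is counted.

Section II defines the algorithms and gives the two general upper bounds. Section III proves the separations. Section IV lists what remains open. Three lemmas are proved in the Appendix (V). Logarithms are to base 2.

## II. GENERAL CONCEPTS

**1. Classes of Algorithms.** An *algorithm of degree $D$* is a finite rooted tree. Each inner node carries a nonzero real polynomial in $\alpha$ of degree at most $D$, and has three outgoing edges, one for each sign. The leaves carry answers. The *depth* is the length of the longest branch, which is the index $C_1$ of [1]. Evaluation of the polynomials is free. Every LS-algorithm is an algorithm of degree 1.

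A *randomized* algorithm of depth $h$ is a probability distribution on trees of depth at most $h$, such that each input is answered correctly with probability at least $2/3$. The answer is assumed to be measurable as a function of the tree and the input.

An *arithmetic algorithm* is an algebraic computation tree [5]. A step either applies one of $+,-,\times,/$ to two operands or compares two operands. An operand is a parameter, a constant or an earlier result. Division by zero must not occur. Here **every** step is counted.

**2. Limit of the Possible Saving.** We use the following result [2, Theorem 1.5]. The signs of $H\ge2$ given linear forms on $R^n$ can be determined by a randomized algorithm of degree 1 and depth $O(n\log^2n\,\log H)$.

**Theorem 1.** *Suppose that an arithmetic algorithm solves problem (1), (2) in $T\ge1$ steps. Then a randomized algorithm of degree 1 solves it in depth $O\big(n\log^2n\,(T+\log(m+1))\big)$.*

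Proof. Let $\mathbf X'$ be the set of the at most $3^T$ solutions named at the leaves. Whenever a feasible solution exists, $\mathbf X'$ contains an optimum one. It is therefore enough to know the signs of $g_i(x,\alpha)$ and of $f(x,\alpha)-f(x',\alpha)$ for $x,x'\in\mathbf X'$. These are at most $m3^T+9^T$ forms. ∎

**3. Problems with a Unique Answer.** A set is *semilinear* if it is a finite Boolean combination of half-spaces. Projections of semilinear sets are semilinear. Asking for one optimum solution gives a covering of $R^n$ by semilinear sets, whereas asking for all of them gives a disjoint decomposition [1, II.1].

**Theorem 2.** *Let $\varphi$ be a function on $R^n$ with finitely many values, each taken on a semilinear set. If an arithmetic algorithm computes $\varphi$ in $T\ge2$ steps, then a deterministic algorithm of degree 1 computes it in depth $T^{O(1)}$. The implied constant is absolute.*

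**Lemma 1.** *Let a semilinear set be defined by a first-order formula over the reals with $O(1)$ blocks of quantifiers, $T^{O(1)}$ variables in all, and $2^{T^{O(1)}}$ polynomials of degree $2^{T^{O(1)}}$. Then it is a union of cells of an arrangement of $2^{T^{O(1)}}$ hyperplanes.*

Cells of all dimensions are meant. The proof is in Appendix V.1.

Proof of Theorem 2. We adapt the certificate argument for Boolean decision trees [9]. For a leaf $v$, let $S_v$ be the set of the at most $2T$ parameters read on its branch. Let $C_v\subset R^{S_v}$ consist of those vectors on all of whose extensions to $R^n$ the function $\varphi$ equals the label of $v$. This set is semilinear.

A vector belongs to $C_v$ exactly when it cannot be extended so as to follow a branch with a different label. This can be expressed with $2T$ universally quantified variables, reused for all branches, and $2^{O(T)}$ polynomials of degree $2^{O(T)}$. Hence Lemma 1 applies to $C_v$ and to each of its coordinate projections. Altogether there are at most $12^T$ such sets.

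The new algorithm keeps a set $S$ of parameters, initially empty. Call $v$ *alive* if some vector of $C_v$ agrees with the input $\alpha$ on $S\cap S_v$. Which leaves are alive is decided by the position of $\alpha|_S$ among $2^{T^{O(1)}}$ hyperplanes. A point can be located among $H$ hyperplanes in $R^k$ with $k^{O(1)}\log H$ linear tests [10]. So the alive leaves can be found with $(|S|+T)^{O(1)}$ tests.

The leaf $v^*$ reached by $\alpha$ is always alive. If all alive leaves have the same label, we output it. Otherwise we choose two alive leaves with different labels, add their parameters to $S$, and repeat.

One of the two, say $v$, has a label different from $\varphi(\alpha)$. Suppose that $S_v\cap S_{v^*}\subset S$ held before the addition. Then some input would extend a vector of $C_v$ and agree with $\alpha$ on $S_{v^*}$, so $\varphi$ would take two values on it. Each round therefore adds an element of $S_{v^*}$. There are at most $2T$ such rounds, and $|S|\le8T^2$ throughout. ∎

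## III. BOUNDS OF COMPLEXITY OF SPECIAL PROBLEMS

**1. Cycle Problem. 1.1. Formulation.** Let $D\ge1$ and $t\ge2$. Let $\Theta=\{\theta_1<\dots<\theta_K\}$ be a set of positive rationals, and put $\theta_0=0$. The $n=(D+1)t$ parameters form a real matrix $(\alpha_{ij})$, with rows $i=0,\dots,D$ and columns $j$ modulo $t$. For $e=1,\dots,t$, *step* $e$ leads from column $e-1$ to column $e$.

Problem $P(D,t,\Theta)$ has $f=0$ and solutions of two kinds.

a) A pair $(i,j)$ is feasible if $\alpha_{ij}\le0$.

b) A tuple $(e,k_1,\dots,k_D)$, where $e$ is a step and $0\le k_i\le K$, is feasible if

$$(3)\qquad \alpha_{ie}\le\theta_{k_i+1}\,\alpha_{i,e-1}\qquad(1\le i\le D,\ k_i<K),$$

$$(4)\qquad \theta_{k_1}\cdots\theta_{k_D}\,\alpha_{0e}\le\alpha_{0,e-1}.$$

After clearing denominators, this is a problem (1), (2) with $m=D+1$.

For a positive matrix, call step $e$ *blocked* if there are $\eta_1,\dots,\eta_D\in\Theta$ such that

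$$(5)\qquad \alpha_{ie}>\eta_i\,\alpha_{i,e-1}\quad(1\le i\le D),\qquad \eta_1\cdots\eta_D\,\alpha_{0e}>\alpha_{0,e-1}.$$

A blocked step has no feasible tuple. Indeed, (3) and (5) force $\theta_{k_i}\ge\eta_i$ for each $i$, and then (4) fails.

**1.2. Bisection Algorithm.**

**Lemma 2.** *Problem $P(D,t,\Theta)$ has a feasible solution for every $\alpha\in R^n$. An arithmetic algorithm finds one in $O\big(D(\log t+\log(K+1))\big)$ steps, using only tests of degree at most $D+1$.*

Proof. Whenever the algorithm first uses a column, it checks the signs of its entries. If an entry is not positive, it stops with a solution of kind a).

Put $\pi_j=\prod_{i=0}^D\alpha_{ij}$. We keep two indices $j<j'$ with $\pi_{j'}\le\pi_j$, starting from $0$ and $t$. Let $j''$ be a middle index. If $\pi_{j''}\le\pi_j$, we replace $j'$ by $j''$. Otherwise we replace $j$ by $j''$. After at most $\lceil\log t\rceil$ rounds we have a step $e$ with $\pi_e\le\pi_{e-1}$.

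For each $i\ge1$, find by bisection the largest $k_i$ with $\theta_{k_i}\alpha_{i,e-1}\le\alpha_{ie}$. Then (3) holds, and

$$\theta_{k_1}\cdots\theta_{k_D}\,\alpha_{0e}\le\alpha_{0,e-1}\,\pi_e/\pi_{e-1}\le\alpha_{0,e-1}.\qquad∎$$

**2. Difficult Parameter Vectors.** We shall use inputs on which all the products $\pi_j$ are nearly equal. Neighbouring columns will be related by one of few ratios, but distant columns by one of exponentially many.

**2.1. Chords.** A *chord* is a pair $\gamma=\{e,e'\}$ of steps, where $e<e'$. Its *arc* is the set of columns $I_\gamma=\{e,\dots,e'-1\}$. We regard a system of chords as a multigraph whose vertices are the steps.

**Lemma 3.** *There are constants $d$ and $\kappa>0$ such that, for infinitely many $s$, the cycle with $t=2s$ steps carries a system of chords with the following properties.*

*(i) The chords split into $d$ families. Each family is a matching, and its arcs are totally ordered by inclusion.*

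*(ii) After the removal of fewer than $\kappa s$ chords, some connected component contains at least $0.9t$ steps.*

This follows from the monotone expanders of Bourgain and Yehudayoff [11]; see Appendix V.2. We fix such a system.

**2.2. Multipliers.** For every row $i\ge1$ and chord $\gamma$, let $A_{i\gamma}$ be a set of $p$ positive integers, to be specified later. Choose the *multipliers* $a_{i\gamma}\in A_{i\gamma}$ uniformly and independently. Define a matrix $w=w(a)$ by

$$w_{ij}=\prod_{\gamma:\ j\in I_\gamma}a_{i\gamma}\quad(i\ge1),\qquad w_{0j}=\frac1{w_{1j}\cdots w_{Dj}}.$$

Let $\Theta$ be the set of all possible values of $w_{ie}/w_{i,e-1}$ with $i\ge1$. Such a ratio involves only the at most $d$ chords incident with $e$. Hence

$$(6)\qquad K\le Dt\,p^d.$$

Split a polynomial $g(\alpha)$ into *parts* by collecting the monomials that have the same degree in each row. We call $g$ *null at $a$* if each of its parts vanishes at $w(a)$. Equivalently, $g$ vanishes at $(\lambda_iw_{ij})$ for all $\lambda_0,\dots,\lambda_D$.

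Introduce the commuting operators

$$\partial_{ij}=\alpha_{ij}\frac{\partial}{\partial\alpha_{ij}},\qquad \partial_{i\gamma}=\sum_{j\in I_\gamma}\partial_{ij}.$$

They multiply each monomial by a constant, so they do not raise degrees. We say that $g$ *breaks* $\gamma$ at $a$ if $\partial_{i\gamma}g$ is not null at $a$ for some $i\in\{0,\dots,D\}$.

**2.3. Reduction to a Single Polynomial.** The next proof hides the answer in the large component of an expander. This device is familiar from lower bounds for Tseitin formulas [12].

**Lemma 4.** *Let $t\ge10$. Suppose that every polynomial $g$ of degree at most $D$ satisfies*

$$(7)\qquad \operatorname{Prob}_a\{g\text{ is null at }a\text{ and breaks at least }\kappa s\text{ chords}\}\le\beta .$$

*Then the depth $h$ of every randomized algorithm of degree $D$ for $P(D,t,\Theta)$ satisfies $(3D+3)^h\beta>0.1$.*

Proof. Assume that $(3D+3)^h\beta\le0.1$.

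a) *The inputs.* Choose $a$ as above and a step $z$ uniformly at random. Choose numbers $\lambda_i$ and $\sigma_{i0},\dots,\sigma_{it}$ $(0\le i\le D)$ uniformly in $[1,2]$. All choices are independent. For $0\le j\le t$ put

$$\xi^z_{ij}=\sum_{e=0}^{j}\sigma_{ie}-[\,j\ge z\,]\sum_{e=1}^{t}\sigma_{ie},$$

where the bracket equals 1 if the condition holds and 0 otherwise. Then $\xi^z_{it}=\xi^z_{i0}$, so $\xi^z$ is a vector in $R^n$. The linear map $\sigma\mapsto\xi^z$ is onto $R^n$. For $\varepsilon>0$ the input is

$$\alpha_{ij}=\lambda_i\,w_{ij}\exp(\varepsilon\xi^z_{ij}).$$

For $e\ne z$ we have $\xi^z_{ie}-\xi^z_{i,e-1}=\sigma_{ie}>0$. Thus (5) holds with $\eta_i=w_{ie}/w_{i,e-1}$. Every step other than $z$ is blocked, and a correct answer must name $z$.

If $\gamma=\{z,z'\}$ is a chord, then each row of $\xi^{z'}-\xi^z$ is a multiple of the indicator vector of $I_\gamma$.

b) *Exceptional multipliers.* Fix one tree of degree $D$ and depth at most $h$. By a *derivative of order $r$* we mean the result of applying $r$ of the operators $\partial_{ij}$. For a test $g$, let $r(g,a)$ be the least order of a derivative of $g$ that is not null at $a$.

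We have $0\le r(g,a)\le D$. Otherwise, since $w(a)$ has no zero entry, all ordinary derivatives of order at most $D$ would vanish there, and $g$ would be zero. Let $\mathcal N(g,a)$ be the set of derivatives of order less than $r(g,a)$. All of them are null at $a$.

Call $a$ *bad* if, for some branch, the members of the sets $\mathcal N(g,a)$ along that branch together break at least $\kappa s$ chords.

There are at most $(3D+3)^h$ ways to fix a branch and the orders $r$ along it. Each way gives a finite list of polynomials that does not depend on $a$. Choose a linear combination of the list which, at every $a$, breaks every chord broken by some member. This is possible because only finitely many proper subspaces of coefficient vectors must be avoided. The combination is null whenever all members are null. Applying (7) to it, we obtain

$$\operatorname{Prob}\{a\text{ is bad}\}\le(3D+3)^h\beta\le0.1 .$$

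c) *One test.* Fix $a$ and a test $g$, and write $r=r(g,a)$. By Taylor's formula, the value of $g$ at the input is $\varepsilon^rH_g(\xi^z)+O(\varepsilon^{r+1})$, where

$$H_g(\xi)=\frac1{r!}\Big(\sum_{i,j}\xi_{ij}\partial_{ij}\Big)^{r}g\quad\text{evaluated at }(\lambda_iw_{ij}).$$

By the definition of $r$ and the surjectivity of $\sigma\mapsto\xi^z$, the quantity $H_g(\xi^z)$ is a nonzero polynomial in $(\lambda,\sigma)$. Hence, for almost all $(\lambda,\sigma)$ and all sufficiently small $\varepsilon$, the outcome of every test $g$ of the tree is $\operatorname{sign}H_g(\xi^z)$, simultaneously for all $z$.

Suppose that no member of $\mathcal N(g,a)$ breaks the chord $\gamma=\{z,z'\}$. For $r\ge1$, the derivative of $H_g$ along the indicator vector of $I_\gamma$ in row $i$ is

$$\frac1{(r-1)!}\,\partial_{i\gamma}\Big(\sum_{i',j}\xi_{i'j}\partial_{i'j}\Big)^{r-1}g\quad\text{evaluated at the same point}.$$

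This is zero for all $\xi$. For $r=0$ the function $H_g$ is constant. In both cases the last remark in a) gives

$$(8)\qquad H_g(\xi^z)=H_g(\xi^{z'}).$$

d) *The whole tree.* Let $a$ not be bad, and let $(\lambda,\sigma)$ and $\varepsilon$ be as in c). We descend from the root. At a node with test $g$, remove the chords broken by members of $\mathcal N(g,a)$. Fewer than $\kappa s$ chords are ever removed, so a component $Z$ with at least $0.9t$ steps remains. It is contained in the large component of the preceding stage. By induction and (8), all inputs with $z\in Z$ reach the node and leave it by the same edge. We follow that edge.

Thus at least $0.9t$ values of $z$ lead to one leaf. Its label is correct for at most one of them.

e) *Averaging.* For each fixed tree, the upper limit as $\varepsilon\to0$ of the probability of a correct answer is at most $0.1+0.1+1/t\le0.3$. By Fatou's lemma the same holds for a probability distribution on trees. So, for small $\varepsilon$, some input is answered correctly with probability less than $1/2$. This is a contradiction. ∎

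**3. Lower Bound for Linear Tests.**

**Theorem 3.** *There are constants $c,C>0$ such that, for infinitely many $n$ and every integer $\tau\ge4\log n$, some problem (1), (2) on $R^n$ has the following properties.*

*(i) It has $f=0$, $m=2$ and at most $2^{C\tau}$ solutions. Each constraint involves at most two parameters, with coefficients of absolute value at most $2^{C\tau}$. A feasible solution always exists.*

*(ii) A deterministic arithmetic algorithm solves it in at most $C\tau$ steps.*

*(iii) Every randomized algorithm of degree 1 for it, and hence every LS-algorithm, has depth at least $cn\tau$.*

A single polynomial equation in independent variables with $p$ values each can hold with probability $1/p$. For (7) we need probability $p^{-\Omega(s)}$. The next lemma obtains this from unique factorization.

**Lemma 5.** *Let $\Pi$ be a set of $p\ge2$ primes, or the set of their reciprocals. Let $b_0,\dots,b_\ell$ be real numbers, where $1\le\ell\le s$. Let $a_1,\dots,a_\ell$ be independent and uniform in $\Pi$, and put*

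$$R_\ell=b_\ell,\qquad R_{\nu-1}=b_{\nu-1}+a_\nu R_\nu\quad(\nu=\ell,\dots,1).$$

*Then, for every $k>0$,*

$$\operatorname{Prob}\{R_0=0,\text{ and at least }k\text{ of }R_1,\dots,R_\ell\text{ are nonzero}\}\le2^{s+1}\Big(\frac{2s\log p}{p}\Big)^{k/2}.$$

The proof is in Appendix V.3.

Proof of Theorem 3. Take a large $s$ from Lemma 3. Put $D=1$, $n=4s$ and $p=2^\tau\ge s^4$. Let every $A_{1\gamma}$ consist of the first $p$ primes.

These primes are at most $p^2$, so the numerators and denominators in $\Theta$ are at most $p^{2d}$. Together with (6) and Lemma 2, this proves (i) and (ii).

To prove (iii), we verify (7). Write

$$g=\sum_jc_j\alpha_{1j}+\sum_jc'_j\alpha_{0j}+c'',\qquad w_j=w_{1j}.$$

If $g$ is null, then $\sum_jc_jw_j=0$ and $\sum_jc'_j/w_j=0$. It breaks $\gamma$ exactly when one of these two sums, restricted to $j\in I_\gamma$, is nonzero. So if $g$ breaks at least $\kappa s$ chords, then one of the two sums has at least $k=\kappa s/(2d)$ nonzero restrictions within one of the $d$ families.

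Consider the first sum and one family. Fix all multipliers outside this family. Let its arcs be $I_1\supset\dots\supset I_\ell$, with multipliers $a_1,\dots,a_\ell$. Let $I_0$ be the set of all columns, and let $I_{\ell+1}=\emptyset$. Then

$$\sum_{j\in I_\nu\setminus I_{\nu+1}}c_jw_j=a_1\cdots a_\nu\,b_\nu$$

with fixed real numbers $b_\nu$. Consequently $\sum_{j\in I_\nu}c_jw_j=a_1\cdots a_\nu R_\nu$ for $0\le\nu\le\ell$, and Lemma 5 applies. For the second sum it applies with the reciprocals of the primes.

For large $s$ we have $2s\log p\le\sqrt p$. The probability in (7) is therefore at most

$$2d\cdot2^{s+1}p^{-\kappa s/(8d)}\le p^{-\kappa s/(10d)}.$$

Lemma 4 gives $6^h>0.1\cdot2^{\tau\kappa s/(10d)}$, which proves (iii). ∎

Remark. The bound (iii) has the right order for this problem. An LS-algorithm can check all signs, find $k_1$ by bisection at every step, and test (4) there. This takes $O(n\tau)$ comparisons.

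Remark. The saving does not come from the constants. Multiplication by an integer with $O(\tau)$ digits can be replaced by $O(\tau)$ additions. For $\tau=\lceil4\log n\rceil$, the algorithm then uses $O(\log^2n)$ of Morávek's own operations and $O(\log n)$ products of two parameters.

**4. Lower Bound for Tests of Higher Degree.**

**Theorem 4.** *For every $D\ge1$ there are constants $c_D,C_D>0$ with the following property. For infinitely many $n$ and every integer $\tau\ge4D\log(n+1)$, there is a problem (1), (2) on $R^n$, with $f=0$ and $m=D+1$, such that:*

*(i) an arithmetic algorithm solves it in at most $C_D\tau$ steps, using tests of degree at most $D+1$;*

*(ii) every randomized algorithm of degree $D$ for it has depth at least $c_Dn\tau$.*

*The coefficients of this problem, and the constants used in (i), are exponentially long.*

Proof. Take a large $s$ from Lemma 3. Put $n=2(D+1)s$ and $p=2^\tau$. There are at most $N=(n+1)^D$ monomials of degree at most $D$, and $p\ge N^4$. Put $M=2N$ and $E=5Dp$. Number the pairs $(i,\gamma)$ with $i\ge1$ by $\nu=1,2,\dots$, and let

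$$A_\nu=\{M^{qE^\nu}:\ q=1,\dots,p\}.$$

Statement (i) follows from (6) and Lemma 2. We verify (7).

For a monomial in $\alpha$, let $k_{i\gamma}$ be its degree in the variables $\alpha_{ij}$ with $j\in I_\gamma$. The operator $\partial_{i\gamma}$ multiplies the monomial by $k_{i\gamma}$. Its value at $w(a)$ is

$$\prod_{i\ge1,\ \gamma}a_{i\gamma}^{\,k_{i\gamma}-k_{0\gamma}} .$$

Consider a product $\prod_\nu a_\nu^{\Delta_\nu}$ with known integers $|\Delta_\nu|\le2D$. It is a power of $M$ with exponent $\sum_\nu\Delta_\nu q_\nu E^\nu$. Since $|\Delta_\nu q_\nu|<E/2$, its value determines every $a_\nu$ with $\Delta_\nu\ne0$.

Let $g$ be null at $a$. We reveal a growing set $J$ of multipliers, initially empty. Put two monomials of $g$ in the same *block* if they lie in the same part and their values have the same exponent in every unrevealed multiplier. The sum of a block at $w(a)$ is then a known number times a product of powers of unrevealed multipliers. We stop when all these known numbers are zero.

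Otherwise some part contains a block with nonzero sum. The part as a whole sums to zero, so its two block sums of largest absolute value differ by a factor of at most $N$. Name these two blocks, in order; there are at most $N^2$ possibilities. This confines the ratio of their products of powers to a known interval $[y,Ny]$, which contains at most one power of $M$. The name therefore determines every multiplier in whose exponent the two blocks differ. There is at least one such multiplier. We add them all to $J$ and repeat.

Put $k=\lceil\kappa s\rceil$. If $|J|$ reaches $k$, it does so after at most $k$ namings. A sequence of names determines $J$ and the values of its members. Hence

$$\operatorname{Prob}\{g\text{ is null and }|J|\text{ reaches }k\}\le2N^{2k}p^{-k}\le2p^{-k/2}.$$

It remains to show that a chord $\gamma$ is not broken if none of its multipliers belongs to the final $J$. The differences $k_{i\gamma}-k_{0\gamma}$ are then constant on each block. There are $D+1$ rows and the degree is at most $D$, so some row $i_0$ is absent from the part containing the block. Thus $k_{i_0\gamma}=0$ on the block, and it follows that every $k_{i\gamma}$ is constant on it. All block sums are zero, so every $\partial_{i\gamma}g$ is null.

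Thus (7) holds with $\beta=2p^{-\kappa s/2}$, and Lemma 4 gives (ii). ∎

## IV. CONCLUDING REMARKS

Theorems 1 and 3 determine, up to a factor $\log^2n$, the largest saving that multiplication and division can give over randomized linear tests in problems (1), (2) with bounded $m$. Theorem 4 shows that no fixed degree of the tests captures this saving.

The exponential form of the gap necessarily concerns algorithms that read few parameters. By Theorem 1, when $m$ is bounded and the arithmetic algorithm takes at least $n$ steps, the gap is at most about quadratic. Theorem 3 with $\tau=n$ attains $O(n)$ against $\Omega(n^2)$.

The following questions are not settled here.

1) What is the least exponent in Theorem 2?

2) Does Theorem 4 hold for $D\ge2$ with coefficients of polynomial length?

3) Can multiplication give an unbounded saving for a classical problem, such as the assignment or the travelling salesman problem?

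## V. APPENDIX

**1. Proof of Lemma 1.** We use two facts of real algebraic geometry [13, Chapters 7 and 14]. Consider a formula with a bounded number of quantifier blocks, $v$ variables in all, and $q$ polynomials of degree at most $\delta$, where $q,\delta,v\ge2$.

- It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(q\delta)^{v^{O(1)}}$.
- If it is already quantifier-free, the set it defines has at most $(q\delta)^{O(v)}$ connected components.

Hence a *finite* set defined by a formula of the kind described in the lemma has $2^{T^{O(1)}}$ elements, whatever the real coefficients.

Let $C\subset R^k$ be the given set. For a flat $F$, let $B_F$ be the boundary of $C\cap F$ relative to $F$. It is a finite union of closed polyhedra of dimension less than $\dim F$. Let $\mathcal G(F)$ be the set of flats $G$ that coincide with $B_F$ in a neighbourhood of some point of $G$.

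Each such $G$ is the affine hull of one of the polyhedra, so $\mathcal G(F)$ is finite. The points near which $B_F$ is a flat are dense in $B_F$, so $\mathcal G(F)$ covers $B_F$.

Represent a flat by its point nearest to the origin and the orthogonal projector onto its direction. Then $\mathcal G(F)$ is defined by a formula of the same kind as $C$, in which $F$ enters only through coefficients. Thus $|\mathcal G(F)|\le2^{T^{O(1)}}$, uniformly in $F$.

Start from $R^k$ and apply $\mathcal G$ repeatedly. The dimension drops each time, so we obtain $2^{T^{O(1)}}$ flats in all. Write each proper flat as an intersection of at most $k$ hyperplanes, and take the arrangement of all these hyperplanes.

A cell of this arrangement is either contained in a given flat of our collection or disjoint from it. Let $F$ be a flat of least dimension in the collection that contains the cell. Then the cell misses all members of $\mathcal G(F)$, and hence misses $B_F$. Being connected, it lies inside $C$ or outside $C$. ∎

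**2. Proof of Lemma 3.** Bourgain and Yehudayoff [11] proved the following. There are constants $d_0$ and $c_0>0$ such that, for infinitely many $s$, there exist $d_0$ strictly increasing partial maps $\psi$ of $\{1,\dots,s\}$ into itself with

$$\Big|\bigcup_\psi\psi(U)\Big|\ge(1+c_0)|U|\qquad\text{whenever }|U|\le s/2 .$$

Add the identity map and put $d=d_0+1$. Write $\bar e=2s+1-e$. The family belonging to $\psi$ consists of the chords $\{e,\overline{\psi(e)}\}$. Since $\psi$ is strictly increasing, (i) holds.

Let $W$ be a set of at most $s$ steps, and let $q$ be the number of chords leaving $W$. Let $U$ be the set of those $e\le s$ for which both $e$ and $\bar e$ lie in $W$. Let $b$ be the number of those $e\le s$ for which exactly one of them does.

The identity family gives $q\ge b$. Since $|U|\le s/2$, at least $c_0|U|$ indices $e'\notin U$ are images of elements of $U$. At most $b$ of these have $\bar e'\in W$, so $q\ge c_0|U|-b$. Therefore

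$$|W|=2|U|+b\le Lq,\qquad L=1+4/c_0 .$$

Put $\kappa=1/(10L)$ and remove fewer than $\kappa s$ chords. Each removed chord leaves at most two of the resulting components. So the components with at most $s$ steps contain together at most $2L\kappa s=0.1t$ steps. At most one component has more than $s$ steps, which proves (ii). ∎

**3. Proof of Lemma 5.** We need a form of the familiar density bound for subgraphs of a cube (compare [14]).

**Proposition.** *Let $V$ be a finite nonempty set of nonzero real numbers. Join two elements if their ratio, in one order or the other, is a prime. The edges can be oriented so that at most $\log|V|$ edges leave any vertex.*

Proof. We use induction on $|V|$, and may assume that the graph is connected and has an edge $\{y,qy\}$ with $q$ prime. All elements of $V$ are then rational multiples of $y$. Split them into two nonempty classes according to whether the exponent of $q$ in this multiple is positive.

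Every edge between the classes has ratio $q$ and joins the exponents 0 and 1. These edges therefore form a matching. Orient them out of a class with at most $|V|/2$ elements, and orient the edges inside each class by induction. A vertex of that class has out-degree at most $\log(|V|/2)+1$. A vertex of the other class has out-degree at most $\log|V|$. ∎

Put $Y_\nu=a_\nu R_\nu$. Let $V$ be the set of all nonzero values of $R_\nu$ and $Y_\nu$ $(1\le\nu\le\ell)$ over all sequences in $\Pi^\ell$. If $V$ is empty, there is nothing to prove. We have $|V|\le2\ell p^\ell\le p^{2s}$. Fix an orientation as in the Proposition, with out-degrees at most $\Delta=2s\log p$. We may assume $\Delta\le p$, since otherwise the asserted bound exceeds 1.

The number $R_\nu$ is determined by $a_{\nu+1},\dots,a_\ell$. For sequences with $R_0=0$, the number $Y_\nu$ is determined by $a_1,\dots,a_{\nu-1}$, because

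$$Y_1=-b_0,\qquad Y_{\nu+1}=Y_\nu/a_\nu-b_\nu .$$

If $R_\nu\ne0$, then $\{Y_\nu,R_\nu\}$ is an edge. Call $\nu$ *forward* if this edge leaves $Y_\nu$, and *backward* if it leaves $R_\nu$. Every sequence counted in the lemma has at least $k/2$ forward indices or at least $k/2$ backward indices.

In the first case, fix the set of forward indices, in at most $2^\ell$ ways, and choose $a_1,a_2,\dots$ in this order. At a forward index the vertex $Y_\nu$ is already known, and $a_\nu$ is determined by an edge leaving it. This gives at most $\Delta$ choices. At any other index there are at most $p$ choices. So the first case contains at most $2^\ell p^\ell(\Delta/p)^{k/2}$ sequences.

In the second case, choose $a_\ell,a_{\ell-1},\dots$ in this order and use $R_\nu$ in place of $Y_\nu$. The same bound results. Adding the two bounds and dividing by $p^\ell$ proves the lemma. ∎

## References

[1] Morávek, J.: On the complexity of discrete programming problems, Aplikace matematiky 14 (1969), 442–474.

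[2] Hopkins, M., Kane, D., Lovett, S., Mahajan, G.: Point location and active learning: learning halfspaces almost optimally, Proc. FOCS 2020; arXiv:2004.11380.

[3] Rabin, M. O.: Proving simultaneous positivity of linear forms, J. Comput. System Sci. 6 (1972), 639–650.

[4] Steele, J. M., Yao, A. C.: Lower bounds for algebraic decision trees, J. Algorithms 3 (1982), 1–8.

[5] Ben-Or, M.: Lower bounds for algebraic computation trees, Proc. STOC 1983, 80–86.

[6] Grigoriev, D., Karpinski, M., Vorobjov, N.: Improved lower bound on testing membership to a polyhedron by algebraic decision trees, Proc. FOCS 1995.

[7] Snir, M.: Proving lower bounds for linear decision trees, Proc. ICALP 1981.

[8] Bürgisser, P., Karpinski, M., Lickteig, T.: On randomized semi-algebraic test complexity, J. Complexity 9 (1993), 231–251.

[9] Blum, M., Impagliazzo, R.: Generic oracles and oracle classes, Proc. FOCS 1987, 118–126.

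[10] Meiser, S.: Point location in arrangements of hyperplanes, Inform. and Comput. 106 (1993), 286–303.

[11] Bourgain, J., Yehudayoff, A.: Expansion in $SL_2(\mathbb R)$ and monotone expanders, Geom. Funct. Anal. 23 (2013), 1–41.

[12] Urquhart, A.: Hard examples for resolution, J. ACM 34 (1987), 209–219.

[13] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd ed., Springer 2006.

[14] Graham, R. L.: On primitive graphs and optimal vertex assignments, Ann. New York Acad. Sci. 175 (1970), 170–186.

## Summary

The paper compares decision trees with and without multiplication on discrete programming problems that are linear in $n$ real parameters, where any one optimum solution may be returned. For infinitely many $n$, one such problem with polynomially bounded integer coefficients is solved by $O(\log n)$ unit-cost arithmetic operations, but requires $\Omega(n\log n)$ linear tests, even with randomization. For randomized trees and a bounded number of constraints, the factor $n$ is optimal up to $\log^2n$. With exponentially long coefficients, the same gap separates tests of degree $D+1$ from tests of degree $D$, for every fixed $D$. When the answer is uniquely determined on all of $R^n$, the gap between arithmetic algorithms and linear tests is at most polynomial, independently of $n$.
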